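# A Short Reflection Proof That the Error Term in VAMP Deep Unfolding Is Gaussian

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Han, Wang, Li and Zhang base a radar detector on the asymptotic Gaussianity of the error term in vector approximate message passing with deep unfolding (VAMP-DU). They obtain it from a general state evolution (SE), whose proof relies on the conditional law of a Haar matrix given all earlier iterates. We give a short, self-contained proof of both results that does not use this law. After each matrix-vector product, one random reflection makes the matrix exactly Haar again and independent of the Gaussian vectors produced so far. Stein's identity shows that the reflections have a vanishing effect on later products. The convergence is almost sure and joint over the iterations, and singular covariances require no perturbation argument. The proof also covers the soft threshold and complex unitarily invariant observation matrices.**

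## I. INTRODUCTION

A compressed sensing radar can meet a prescribed false alarm rate only if the law of its recovery error is known. For VAMP-DU, a version of VAMP with learned parameters in each layer (cf. [2]), the main theorem of Zhang et al. [1, Theorem 1] states that this law is complex Gaussian in the large-system limit. Its substance is an SE for a recursion driven by a Haar orthogonal matrix [1, Lemma 1]. The difficulty is that the matrix is reused, so it is not independent of the vectors it multiplies. Earlier proofs of such results are of three types.

The first type conditions on the past. The technique is due to Bolthausen [3] and Bayati and Montanari [4]. It was carried over to Haar matrices by Rangan, Schniter and Fletcher [5] and Takeuchi [6], and developed by Fan [7]. One derives the conditional law of the matrix, splits each iterate into two parts, and finds their limits through inverse Gram matrices. Singular limiting Gram matrices must be excluded or removed by a further perturbation argument, as in [8], [9]. The proof in [1] is of this type and takes its main steps from Lemmas 4 and 6–8 of [5].

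The second type uses the Householder Dice of Lu [10]. The matrix is revealed gradually by nested reflections, which leave a Haar block of decreasing dimension. Çakmak et al. [11] first derive an exact matrix-free dynamics in this way and then compare it with the SE by concentration estimates. They obtain finite-sample bounds for non-separable denoisers, which we do not pursue.

The third type expands polynomial iterations combinatorially [9], [12]. This requires more machinery, but yields universality beyond Haar matrices.

In this paper, we use a reflection to restore the randomness of the matrix after it has been used. This makes rigorous, for Haar matrices, the heuristic that SE behaves as if the matrix were redrawn at every iteration [4, Sec. 1.3]. The closest earlier works are [10] and that of Reeves [13] on Gaussian matrices. From [13] we borrow the plan of building an exactly Gaussian comparison process from the matrix and then using Lipschitz stability. The orthogonality produced by divergence-free functions is the principle of orthogonal AMP [14], and orthogonalizing the iterates is also a known device [15]. To our knowledge, the reflection step (*Lemma 2*) and its use for SE are new.

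The paper makes two contributions. First, it proves the general SE and the Gaussianity theorem of [1] with no conditional Haar law, no projection onto a random subspace, and no inverse Gram matrix. The only property of Haar measure that we use is its invariance.

Second, it closes two gaps between the hypotheses of [1] and the radar application. The Lipschitz conditions of [1, Lemma 1] fail for the two VAMP-DU estimators, so we work under weaker conditions and verify them. The real Haar model ignores the complex structure of the observation matrix, so we also treat the unitary model. The variance estimator of [1] is not discussed.

Section II fixes the model. Section III contains the proof, Section IV treats unitary matrices, and Section V concludes.

## II. PROBLEM FORMULATION

A scene $\mathbf x_0\in\mathbb C^N$ is observed as $\mathbf y=\mathbf A\mathbf x_0+\mathbf n\in\mathbb C^M$, with $M<N$. Stacking real and imaginary parts gives

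$$\mathbf y_{\rm R,I}=\mathbf A_{\rm R,I}\mathbf x_{0,\rm R,I}+\mathbf n_{\rm R,I},\qquad \mathbf n_{\rm R,I}\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),\quad\sigma>0. \tag{1}$$

VAMP-DU is recalled in Appendix A. It starts from $(\mathbf r_{10},\gamma_{10})$, uses fixed parameters $\gamma_{wk},\lambda_k>0$ in layers $k=0,\dots,K_{\rm it}$, and returns a pseudo-measurement $\mathbf r_{\rm R,I}$. The error term, in real and complex form, is

$$\mathbf w_{\rm R,I}=\mathbf r_{\rm R,I}-\mathbf x_{0,\rm R,I},\qquad w_i=w_{{\rm R,I},i}+j\,w_{{\rm R,I},N+i}. \tag{2}$$

Put $D=2N$. We use the normalized quantities $\langle\mathbf a,\mathbf b\rangle=D^{-1}\mathbf a^\top\mathbf b$ and $\|\mathbf a\|^2=D^{-1}\sum_i|a_i|^2$. All limits are almost sure limits as $N\to\infty$, and nothing is assumed about the dependence between different values of $N$. We write $\mathbf a\approx\mathbf b$ if $\|\mathbf a-\mathbf b\|\to0$.

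For an array $\boldsymbol\omega$ with components in a fixed Euclidean space, $\boldsymbol\omega\Rightarrow\Omega$ denotes empirical convergence with second-order moments, written $PL(2)$ in [1], [5]. This means that the empirical law converges weakly to the law of $\Omega$ and that $\|\boldsymbol\omega\|^2\to\mathbb E|\Omega|^2<\infty$. We use three standard facts.

**(F1)** The relation $\Rightarrow$ is equivalent to convergence in the 2-Wasserstein distance. It is also equivalent to convergence of the averages of all continuous functions of at most quadratic growth [16, Definition 6.8 and Theorem 6.9]. In particular, replacing a column $\mathbf a$ of an array by $\mathbf b\approx\mathbf a$ preserves the limit.

**(F2)** Suppose that $\boldsymbol\omega\Rightarrow\Omega$ is deterministic and that the components of $\mathbf g$ are i.i.d. copies of a Gaussian vector $G$. Then $(\boldsymbol\omega,\mathbf g)\Rightarrow(\Omega,G)$, with $G$ independent of $\Omega$. This law of large numbers is proved in Appendix B.

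**(F3)** Suppose that $(B,P)$ is centered Gaussian and independent of a square-integrable $\Omega$. Let $h(p,\omega)$ have linear growth and be uniformly Lipschitz in $p$. Then Stein's identity holds:

$$\mathbb E[B\,h(P,\Omega)]=\mathbb E[BP]\;\mathbb E[h'(P,\Omega)]. \tag{3}$$

A prime on a function denotes its derivative in $p$. If $P=0$, both sides vanish.

As in [1], we assume that $\mathbf A_{\rm R,I}=\mathbf U\boldsymbol\Sigma\mathbf V^\top$, where $\mathbf V$ is Haar on the orthogonal group and independent of the noise. Let $\mathbf s\in\mathbb R^D$ list the singular values, padded with zeros. The remaining data are deterministic and satisfy

$$\mathbf s\Rightarrow S,\qquad \mathbf x_{0,\rm R,I}\Rightarrow X,\qquad \mathbf r_{10}-\mathbf x_{0,\rm R,I}\Rightarrow U_0,\qquad\gamma_{10}\to\bar\gamma_0>0,$$

with $\mathbb P(S>0)>0$. Random data sequences independent of $\mathbf V$ and the noise are covered by fixing their values.

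## III. PROOF OF THE ERROR TERM DISTRIBUTION

As in [1], Gaussianity is meant in the sense of empirical convergence.

*Theorem 1.* There is a constant $\sigma_{\rm R,I}^2>0$, given by the SE below, such that almost surely

$$\mathbf w\Rightarrow\mathcal{CN}(0,2\sigma_{\rm R,I}^2),\qquad(\mathbf x_{0,\rm R,I},\mathbf w_{\rm R,I})\Rightarrow(X,P), \tag{4}$$

where $P\sim\mathcal N(0,\sigma_{\rm R,I}^2)$ is independent of $X$.

*Proof.* Step 1 establishes the SE of a general recursion and contains the new argument. Step 2 applies it to VAMP-DU by the change of variables of [1], [5].

### A. Step 1: The General Recursion via Reflections

Let $\mathbf O$ be a $D\times D$ Haar orthogonal matrix. Let $\mathbf u_0\in\mathbb R^D$, the scalar $\gamma_0$ and the disturbance arrays $\mathbf w^p,\mathbf w^q$ be deterministic. Set $(\mathbf T_t,\boldsymbol\omega_t)=(\mathbf O,\mathbf w^p)$ for even $t$ and $(\mathbf T_t,\boldsymbol\omega_t)=(\mathbf O^\top,\mathbf w^q)$ for odd $t$. With $f_t$ acting componentwise, consider

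$$\begin{aligned}
\mathbf p_t&=\mathbf T_t\mathbf u_t, &\alpha_t&=D^{-1}\textstyle\sum_i f_t'(p_{ti},\omega_{ti},\gamma_t),\\
\mathbf u_{t+1}&=C_t(\alpha_t)\big[f_t(\mathbf p_t,\boldsymbol\omega_t,\gamma_t)-\alpha_t\mathbf p_t\big],\quad&\gamma_{t+1}&=\Gamma_t(\gamma_t,\alpha_t).
\end{aligned} \tag{5}$$

This is Recursion (11) of [1], indexed by half-iterations. The vectors called $\mathbf p_k$ and $\mathbf q_k$ there are $\mathbf p_{2k}$ and $\mathbf p_{2k+1}$ here.

Let $\Omega_t$ be the empirical limit of $\boldsymbol\omega_t$. The SE starts from $\bar\gamma_0$ and $\tau_0=\mathbb EU_0^2$. With $P_t\sim\mathcal N(0,\tau_t)$ independent of $\Omega_t$, it reads

$$\begin{aligned}
\bar\alpha_t&=\mathbb Ef_t'(P_t,\Omega_t,\bar\gamma_t),\qquad\bar\gamma_{t+1}=\Gamma_t(\bar\gamma_t,\bar\alpha_t),\\
\tau_{t+1}&=C_t(\bar\alpha_t)^2\big\{\mathbb Ef_t(P_t,\Omega_t,\bar\gamma_t)^2-\bar\alpha_t^2\tau_t\big\}.
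\end{aligned} \tag{6}$$

We assume the following for each $t$.

**(A1)** $(\mathbf u_0,\mathbf w^q)\Rightarrow(U_0,W^q)$, $\mathbf w^p\Rightarrow W^p$ and $\gamma_0\to\bar\gamma_0$.

**(A2)** $C_t$ is continuous at $\bar\alpha_t$, and $\Gamma_t$ is continuous at $(\bar\gamma_t,\bar\alpha_t)$.

**(A3)** $f_t(\cdot,\cdot,\bar\gamma_t)$ is continuous and has linear growth. For some $L$ and all $\gamma$ near $\bar\gamma_t$, the function $f_t$ is $L$-Lipschitz in $p$, its almost-everywhere derivative satisfies $|f_t'|\le L$, and

$$|f_t(p,\omega,\gamma)-f_t(p,\omega,\bar\gamma_t)|\le L(1+|p|+|\omega|)\,|\gamma-\bar\gamma_t|. \tag{7}$$

**(A4)** With probability one, $f_t'$ is continuous at $(P_t,\Omega_t,\bar\gamma_t)$.

Conditions (A2)–(A4) follow from those of [1], where $f_t$ and $f_t'$ are both uniformly Lipschitz in $(p,\omega)$ in the sense of [5], a notion that includes (7). In (A1), we read the convergence of $\mathbf u_0$ and $\mathbf w^q$ as joint. Appendix C shows that joint limits over several iterations require this reading, whereas *Theorem 1* does not.

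*Lemma 1.* Under (A1)–(A4), there is a centered Gaussian sequence $(P_t)$, independent of $(W^p,W^q)$ and with $\mathbb EP_t^2=\tau_t$, such that for every $t$, almost surely,

$$(\boldsymbol\omega_t,\mathbf p_0,\dots,\mathbf p_t)\Rightarrow(\Omega_t,P_0,\dots,P_t),\qquad(\alpha_t,\gamma_t)\to(\bar\alpha_t,\bar\gamma_t). \tag{8}$$

Moreover, on an enlarged probability space, $\mathbf p_t\approx\tilde{\mathbf p}_t$ for some $\tilde{\mathbf p}_t\sim\mathcal N(\mathbf 0,\tau_t\mathbf I)$.

This contains both parts of [1, Lemma 1]. The proof rests on the following observation.

*Lemma 2.* Let $\mathbf O$ be Haar and independent of a $\sigma$-field $\mathcal F$. Let $\mathbf a$ be $\mathcal F$-measurable, with $\|\mathbf a\|\to\nu$ for a constant $\nu$. On an enlarged probability space, there are a vector $\mathbf b\sim\mathcal N(\mathbf 0,\nu^2\mathbf I)$ and a Haar matrix $\widehat{\mathbf O}$ such that:

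(a) $\mathcal F$, $\mathbf b$ and $\widehat{\mathbf O}$ are mutually independent;

(b) $\mathbf O\mathbf a\approx\mathbf b$;

(c) for any random vectors $\mathbf a',\mathbf b'$ with $\langle\mathbf a,\mathbf a'\rangle\to0$ and $\langle\mathbf b,\mathbf b'\rangle\to0$, the relation $\widehat{\mathbf O}\mathbf a'\approx\mathbf b'$ implies $\mathbf O\mathbf a'\approx\mathbf b'$.

*Proof.* If $\nu=0$, take $\mathbf b=\mathbf 0$ and $\widehat{\mathbf O}=\mathbf O$. Otherwise, draw $\mathbf z\sim\mathcal N(\mathbf 0,\nu^2\mathbf I)$ independently of $(\mathcal F,\mathbf O)$ and set

$$\mathbf d=\mathbf a-\mathbf z,\qquad\mathbf H=\mathbf I-2\frac{\mathbf d\mathbf d^\top}{\mathbf d^\top\mathbf d},\qquad\widehat{\mathbf O}=\mathbf O\mathbf H,\qquad\mathbf b=\widehat{\mathbf O}\mathbf z. \tag{9}$$

Given $(\mathcal F,\mathbf z)$, the reflection $\mathbf H$ is fixed, so $\widehat{\mathbf O}$ is Haar. Hence $\mathcal F$, $\mathbf z$ and $\widehat{\mathbf O}$ are independent. Given $(\mathcal F,\widehat{\mathbf O})$, the vector $\mathbf b$ is a fixed orthogonal image of $\mathbf z$, so it is $\mathcal N(\mathbf 0,\nu^2\mathbf I)$. This proves (a).

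We have $\|\mathbf z\|\to\nu$. Also $\langle\mathbf a,\mathbf z\rangle\to0$ by Borel–Cantelli, since it is $\nu\|\mathbf a\|D^{-1/2}$ times a standard Gaussian. Thus $\|\mathbf d\|^2\to2\nu^2$ and $\langle\mathbf d,\mathbf a\rangle\to\nu^2$, so $\mathbf H\mathbf a\approx\mathbf a-\mathbf d=\mathbf z$. Since $\mathbf O=\widehat{\mathbf O}\mathbf H$, this proves (b).

Under the hypotheses of (c),

$$\langle\mathbf d,\mathbf a'\rangle=\langle\mathbf a,\mathbf a'\rangle-\langle\mathbf b,\widehat{\mathbf O}\mathbf a'\rangle=\langle\mathbf a,\mathbf a'\rangle-\langle\mathbf b,\mathbf b'\rangle+o(1)\to0.$$

Hence $\mathbf H\mathbf a'\approx\mathbf a'$, and $\mathbf O\mathbf a'=\widehat{\mathbf O}\mathbf H\mathbf a'\approx\mathbf b'$. □

*Proof of Lemma 1.* Write $\ell\equiv t$ when $\ell$ and $t$ have the same parity, and put

$$h_t(p,\omega)=C_t(\bar\alpha_t)\big[f_t(p,\omega,\bar\gamma_t)-\bar\alpha_tp\big]. \tag{10}$$

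*1) The scalar model.* Start from $(U_0,W^q)$ and an independent $W^p$. Once $U_t$ is defined, Gram–Schmidt in $L^2$, without normalization, gives

$$U_t=A_t+\sum_{\ell<t,\ \ell\equiv t}c_{t\ell}A_\ell, \tag{11}$$

where $A_t$ is orthogonal to the $A_\ell$ in the sum. The $c_{t\ell}$ are constants, taken to be $0$ when $A_\ell=0$. Draw $B_t\sim\mathcal N(0,\mathbb EA_t^2)$ independently of everything so far, and set

$$P_t=B_t+\sum_{\ell<t,\ \ell\equiv t}c_{t\ell}B_\ell,\qquad U_{t+1}=h_t(P_t,\Omega_t). \tag{12}$$

Then $\mathbb EP_t^2=\mathbb EU_t^2$. If this equals $\tau_t$, then (3) gives $\mathbb E[P_tf_t(P_t,\Omega_t,\bar\gamma_t)]=\bar\alpha_t\tau_t$, and expanding the square gives $\mathbb EU_{t+1}^2=\tau_{t+1}$. So $\mathbb EP_t^2=\tau_t$ for all $t$, and hence $\mathbb Eh_t'(P_t,\Omega_t)=0$. By (3) again,

$$\mathbb E[B_\ell U_{t+1}]=\mathbb E[B_\ell P_t]\;\mathbb Eh_t'(P_t,\Omega_t)=0\quad\text{for all }\ell,t. \tag{13}$$

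Also $\mathbb E[B_\ell U_0]=0$ by independence. Each $A_t$ is a linear combination of $U_0,\dots,U_t$, so for $\ell<t$ we have

$$\mathbb E[A_\ell B_t]=\mathbb E[B_\ell A_t]=\mathbb E[B_\ell B_t]=0,\qquad\mathbb E[A_\ell A_t]=0\ \text{ if }\ell\equiv t. \tag{14}$$

*2) The vector model.* We build vectors $\tilde{\mathbf u}_t,\mathbf a_t,\mathbf b_t,\tilde{\mathbf p}_t$ that obey (11) and (12) componentwise, with the same constants and with $\boldsymbol\omega_t$ in place of $\Omega_t$. Start from $\tilde{\mathbf u}_0=\mathbf u_0$ and $\mathbf O_0=\mathbf O$.

Suppose that at stage $t$ we have independent vectors $\mathbf b_\ell\sim\mathcal N(\mathbf 0,\mathbb E[A_\ell^2]\,\mathbf I)$, $\ell<t$, and a Haar matrix $\mathbf O_t$ independent of them. These vectors determine $\tilde{\mathbf u}_t$ and $\mathbf a_t$. Componentwise, $\mathbf a_t$ is a continuous function, of linear growth, of the $\mathbf b_\ell$ and of one data array. That array is $(\mathbf u_0,\mathbf w^q)$ for even $t$ and $\mathbf w^p$ for odd $t$. By (F1) and (F2), $\|\mathbf a_t\|^2\to\mathbb EA_t^2$.

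Apply *Lemma 2* to $\mathbf O_t$ and $\mathbf a_t$, with $\mathcal F$ generated by $\mathbf b_0,\dots,\mathbf b_{t-1}$. It yields $\mathbf b_t$ and $\widehat{\mathbf O}_t$. Put $\mathbf O_{t+1}=\widehat{\mathbf O}_t^\top$. By part (a), the supposition holds at stage $t+1$.

By (F1) and (F2) again, the vector inner products corresponding to the expectations in (14) all tend to zero.

*3) Undoing the reflections.* Fix $t$. We claim that for $\ell=t,t-1,\dots,0$,

$$\mathbf O_\ell\mathbf a_t\approx\mathbf b_t\ \text{ if }\ell\equiv t,\qquad\mathbf O_\ell\mathbf b_t\approx\mathbf a_t\ \text{ otherwise}. \tag{15}$$

For $\ell=t$, this is *Lemma 2*(b). For $\ell<t$, let $(\mathbf a',\mathbf b')$ be $(\mathbf a_t,\mathbf b_t)$ if $\ell\equiv t$ and $(\mathbf b_t,\mathbf a_t)$ otherwise. Since $\widehat{\mathbf O}_\ell=\mathbf O_{\ell+1}^{-1}$, the claim for $\ell+1$ says that $\widehat{\mathbf O}_\ell\mathbf a'\approx\mathbf b'$. By (14), $\langle\mathbf a_\ell,\mathbf a'\rangle\to0$ and $\langle\mathbf b_\ell,\mathbf b'\rangle\to0$. *Lemma 2*(c) now gives the claim for $\ell$.

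At $\ell=0$, (15) says that $\mathbf T_t\mathbf a_t\approx\mathbf b_t$. The matrix $\mathbf T_t$ depends only on the parity of $t$, and (11) and (12) have the same coefficients. Therefore

$$\mathbf T_t\tilde{\mathbf u}_t\approx\tilde{\mathbf p}_t\quad\text{for every }t. \tag{16}$$

*4) Comparison with the recursion.* We show by induction that $\mathbf u_t\approx\tilde{\mathbf u}_t$ and $\gamma_t\to\bar\gamma_t$. This holds for $t=0$. If it holds up to $t$, then (16) and orthogonality give $\mathbf p_\ell\approx\tilde{\mathbf p}_\ell$ for $\ell\le t$. The empirical limit in (8) follows from (F1) and (F2).

In particular, the empirical law of $(p_{ti},\omega_{ti},\gamma_t)$ converges weakly to the law of $(P_t,\Omega_t,\bar\gamma_t)$. The function $f_t'$ is bounded and almost surely continuous under that law, so $\alpha_t\to\bar\alpha_t$. By (A3),

$$\|f_t(\mathbf p_t,\boldsymbol\omega_t,\gamma_t)-f_t(\tilde{\mathbf p}_t,\boldsymbol\omega_t,\bar\gamma_t)\|\le L\|\mathbf p_t-\tilde{\mathbf p}_t\|+L(1+\|\tilde{\mathbf p}_t\|+\|\boldsymbol\omega_t\|)|\gamma_t-\bar\gamma_t|\to0. \tag{17}$$

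With (A2), we obtain $\mathbf u_{t+1}\approx h_t(\tilde{\mathbf p}_t,\boldsymbol\omega_t)=\tilde{\mathbf u}_{t+1}$ and $\gamma_{t+1}\to\bar\gamma_{t+1}$. □

### B. Step 2: VAMP-DU as an Instance of the Recursion

Extend $\mathbf U^\top\mathbf n_{\rm R,I}$ by independent entries to a vector $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_D)$. The added entries will only multiply zero singular values. By (F2), $(\boldsymbol\xi,\mathbf s)\Rightarrow(\Xi,S)$, where $\Xi\sim\mathcal N(0,\sigma^2)$ is independent of $S$. Fix a noise sequence for which this holds, and take

$$\mathbf O=\mathbf V^\top,\quad\mathbf w^p=(\boldsymbol\xi,\mathbf s),\quad\mathbf w^q=\mathbf x_{0,\rm R,I},\quad C_t(\alpha)=\frac1{1-\alpha},\quad\Gamma_t(\gamma,\alpha)=\gamma\,\frac{1-\alpha}{\alpha}.$$

With the soft threshold $\eta(r;\theta)=\operatorname{sgn}(r)\max(|r|-\theta,0)$, set

$$f_{2k}(p,(\xi,s),\gamma)=\frac{\gamma_{wk}s\xi+\gamma p}{\gamma_{wk}s^2+\gamma},\qquad f_{2k+1}(p,x,\gamma)=\eta\big(p+x;\lambda_k/\sqrt\gamma\big)-x. \tag{18}$$

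Let $\mathbf u_{2k}=\mathbf r_{1k}-\mathbf x_{0,\rm R,I}$, $\mathbf p_{2k}=\mathbf V^\top\mathbf u_{2k}$ and $\mathbf p_{2k+1}=\mathbf r_{2k}-\mathbf x_{0,\rm R,I}$. Inserting the singular value decomposition in the estimators of Appendix A gives

$$\hat{\mathbf x}_{1k}-\mathbf x_{0,\rm R,I}=\mathbf Vf_{2k}(\mathbf p_{2k},\mathbf w^p,\gamma_{1,k}),\qquad\hat{\mathbf x}_{2k}-\mathbf x_{0,\rm R,I}=f_{2k+1}(\mathbf p_{2k+1},\mathbf w^q,\gamma_{2,k}). \tag{19}$$

Conjugation by $\mathbf V$ preserves the trace of a Jacobian. The two stages of layer $k$ are therefore steps $t=2k$ and $t=2k+1$ of (5).

We verify (A2)–(A4) inductively, starting from $\bar\gamma_0>0$.

For $t=2k$, the derivative $f_t'=\gamma/(\gamma_{wk}s^2+\gamma)$ is continuous and lies in $(0,1]$. Moreover,

$$|f_t|\le|p|+\tfrac12\sqrt{\gamma_{wk}/\gamma}\,|\xi|,\qquad\partial_\gamma f_t=\frac{p-f_t}{\gamma_{wk}s^2+\gamma}.$$

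This gives (A3) and (A4). Since $\mathbb P(S>0)>0$, we have $0<\bar\alpha_t<1$. We also have $\tau_{t+1}=\mathbb Eh_t(P_t,\Omega_t)^2>0$, because the independent variable $\Xi$ has a nonzero coefficient in $h_t$ when $S>0$.

For $t=2k+1$, (A3) holds because $\eta$ is 1-Lipschitz in each argument. Here $f_t'=\mathbf 1\{|p+x|>\lambda_k/\sqrt\gamma\}$. Since $\tau_t>0$, the variable $P_t+X$ has an everywhere positive density. This gives (A4) and $0<\bar\alpha_t<1$.

In both cases, $0<\bar\alpha_t<1$ gives (A2) and $\bar\gamma_{t+1}>0$.

Finally, take $t=2K_{\rm it}+1$ and $\sigma_{\rm R,I}^2=\tau_t$, so that $\mathbf w_{\rm R,I}=\mathbf p_t$. Suppose that the initial error and the scene converge jointly, as they do when $\mathbf r_{10}=\mathbf 0$. Then *Lemma 1* gives the second limit in (4) and $\mathbf w_{\rm R,I}\approx\tilde{\mathbf p}_t$. The variables $\tilde p_{t,i}+j\tilde p_{t,N+i}$ are i.i.d. $\mathcal{CN}(0,2\sigma_{\rm R,I}^2)$, so (F1) and (F2) give the first limit. Appendix C removes the assumption of joint convergence, and *Theorem 1* follows. □

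## IV. EXTENSION TO UNITARY MATRICES

If $\mathbf A_{\rm R,I}$ comes from a complex matrix, its kernel is closed under multiplication by $j$. A uniformly random nonzero proper subspace of $\mathbb R^{2N}$ almost surely is not. The real Haar model of [1] is thus an idealization. The same proof handles the model that respects the complex structure.

*Theorem 2.* Let $\mathbf A=\mathbf U\boldsymbol\Sigma\mathbf V^{\mathsf H}$, with $\mathbf V$ Haar on the $N\times N$ unitary group. Keep the other assumptions of Section II, with the scene and the initial error converging empirically as complex vectors. Then (4) holds, with the same SE.

*Proof.* Work in $\mathbb C^N$ with $\langle\mathbf a,\mathbf b\rangle=N^{-1}\mathbf a^{\mathsf H}\mathbf b$. Replace transposes by conjugate transposes and real Gaussians by circular ones. The matrix $\mathbf H$ in (9) is then a unitary involution, and the proof of *Lemma 2* is unchanged. Step 2 again yields (5), with $f_t$ acting separately on real and imaginary parts and $\alpha_t$ averaged over both.

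In the scalar model, use complex Gram–Schmidt and $B_t\sim\mathcal{CN}(0,\mathbb E|A_t|^2)$. The disturbance is now a pair $(\Omega^{\rm R},\Omega^{\rm I})$, and the law of $\Omega_t$ in (6) is the equal mixture of its marginals.

If $\mathbb E|U_t|^2=2\tau_t$, the real and imaginary parts $P^{\rm R},P^{\rm I}$ of $P_t$ are i.i.d. $\mathcal N(0,\tau_t)$. Write $h^{\rm R}=h_t(P^{\rm R},\Omega^{\rm R})$ and $h^{\rm I}=h_t(P^{\rm I},\Omega^{\rm I})$, so that $U_{t+1}=h^{\rm R}+jh^{\rm I}$. Then $\mathbb E|U_{t+1}|^2=2\tau_{t+1}$, and

$$\mathbb E[P_t^*U_{t+1}]=\mathbb E[P^{\rm R}h^{\rm R}+P^{\rm I}h^{\rm I}]+j\,\mathbb E[P^{\rm R}h^{\rm I}-P^{\rm I}h^{\rm R}]=0. \tag{20}$$

The real part vanishes by (3) and the definition of $\bar\alpha_t$. The imaginary part vanishes by independence.

Each $B_\ell$ is a complex multiple of $P_t$ plus a centered Gaussian independent of $(P_t,\Omega^{\rm R},\Omega^{\rm I})$. Hence $\mathbb E[B_\ell^*U_{t+1}]=0$, and (14) holds for the Hermitian inner product. Parts 2)–4), the end of Step 2 and Appendix C now apply as before. □

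## V. CONCLUSION

The Gaussianity of the VAMP-DU error term follows from two facts. One random reflection renews a Haar matrix after it has been used, and the divergence correction keeps later vectors asymptotically orthogonal to the normal of that reflection. Together they give the full SE for layer-dependent estimators, over the real or the complex field. Like the theorem of [1], the result concerns a fixed number of layers and Haar singular vectors. It does not cover the partial Fourier matrices used in the simulations of [1].

## APPENDIX A

After its auxiliary variables are eliminated, layer $k$ of VAMP-DU [1, Algorithm 2] computes

$$\begin{aligned}
\hat{\mathbf x}_{1k}&=\big(\gamma_{wk}\mathbf A_{\rm R,I}^\top\mathbf A_{\rm R,I}+\gamma_{1,k}\mathbf I\big)^{-1}\big(\gamma_{wk}\mathbf A_{\rm R,I}^\top\mathbf y_{\rm R,I}+\gamma_{1,k}\mathbf r_{1k}\big),\\
\mathbf r_{2k}&=\frac{\hat{\mathbf x}_{1k}-\alpha_{1,k}\mathbf r_{1k}}{1-\alpha_{1,k}},\qquad\gamma_{2,k}=\gamma_{1,k}\frac{1-\alpha_{1,k}}{\alpha_{1,k}},\\
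\hat{\mathbf x}_{2k}&=\eta\big(\mathbf r_{2k};\lambda_k/\sqrt{\gamma_{2,k}}\big),\\
\mathbf r_{1,k+1}&=\frac{\hat{\mathbf x}_{2k}-\alpha_{2,k}\mathbf r_{2k}}{1-\alpha_{2,k}},\qquad\gamma_{1,k+1}=\gamma_{2,k}\frac{1-\alpha_{2,k}}{\alpha_{2,k}}.
\end{aligned} \tag{21}$$

Here $\alpha_{i,k}=D^{-1}\operatorname{Tr}(\partial\hat{\mathbf x}_{ik}/\partial\mathbf r_{ik})$, and the output is $\mathbf r_{\rm R,I}=\mathbf r_{2,K_{\rm it}}$. Undefined expressions may be assigned arbitrary values. Since the limits $\bar\alpha_t$ lie in $(0,1)$, almost surely this affects only finitely many $N$.

## APPENDIX B

We prove (F2). For bounded continuous $\varphi$, the function $\psi(\omega)=\mathbb E\varphi(\omega,G)$ is bounded and continuous, so $D^{-1}\sum_i\psi(\omega_i)\to\mathbb E\varphi(\Omega,G)$. The differences $\varphi(\omega_i,g_i)-\psi(\omega_i)$ are independent, centered and bounded. Their average tends to zero by Hoeffding's inequality and Borel–Cantelli. Using a countable convergence-determining family of functions $\varphi$, we obtain almost sure weak convergence.

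For the second moments, $\|\boldsymbol\omega\|^2\to\mathbb E|\Omega|^2$ by assumption. Also $\mathbb E(\|\mathbf g\|^2-\mathbb E|G|^2)^4=O(D^{-2})$, so $\|\mathbf g\|^2\to\mathbb E|G|^2$ by Borel–Cantelli. □

## APPENDIX C

Suppose that (A1) is weakened so that $\mathbf u_0$ and $\mathbf w^q$ converge only separately.

The joint limit in (8) can then fail. Let $\mathbf w^q$ have equally many entries $+1$ and $-1$, and take $\mathbf u_0=(-1)^N\mathbf w^q$, $f_1(p,\omega,\gamma)=\omega$ and $C_1=1$. Then $\mathbf u_2=\mathbf w^q$, so $\langle\mathbf p_0,\mathbf p_2\rangle=(-1)^N$ has no limit.

The limits in (4), and those of $(\boldsymbol\omega_t,\mathbf p_t)$ and $(\alpha_t,\gamma_t)$, remain valid. Their values depend only on the marginal laws of $U_0$ and $W^q$. Fix one of these limits and $\varepsilon>0$. Let $\pi_N$ be the probability that the distance to the limit exceeds $\varepsilon$, using the 2-Wasserstein distance for empirical laws. By Borel–Cantelli, it suffices to show that $\sum_N\pi_N<\infty$.

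Suppose that the sum diverges. The joint empirical laws $\mu_N$ of $(\mathbf u_0,\mathbf w^q)$ are relatively compact in the 2-Wasserstein distance, because their marginals converge. By compactness, there is a law $\mu$ such that $\sum_{N:\,\mu_N\in\mathcal U}\pi_N=\infty$ for every neighborhood $\mathcal U$ of $\mu$.

From shrinking neighborhoods, choose successive finite blocks of indices, each with $\sum\pi_N\ge1$. This gives a subsequence along which (A1) holds and $\sum\pi_N=\infty$. The numbers $\pi_N$ do not change if the matrices for different $N$ are taken to be independent. The second Borel–Cantelli lemma then contradicts *Lemma 1*, whose proof applies along any subsequence. □

## REFERENCES

[1] H. Zhang, J. Han, X. Wang, G. Li, and X.-P. Zhang, "Parameter convergence radar detector based on VAMP deep unfolding," arXiv:2504.09912, 2025.

[2] M. Borgerding, P. Schniter, and S. Rangan, "AMP-inspired deep networks for sparse linear inverse problems," *IEEE Trans. Signal Process.*, vol. 65, 2017.

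[3] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[4] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] K. Takeuchi, "Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[7] Z. Fan, "Approximate message passing algorithms for rotationally invariant matrices," *Ann. Statist.*, vol. 50, 2022.

[8] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," arXiv:1708.03950, 2017.

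[9] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753, 2022.

[10] Y. M. Lu, "Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles," arXiv:2101.07464, 2021.

[11] B. Çakmak, H. Yan, A. Fengler, G. Caire, and L. Liu, "An orthogonal approximate message passing framework for multiuser communications," arXiv:2606.26777, 2026.

[12] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729, 2026.

[13] G. Reeves, "Dimension-free bounds for generalized first-order methods via Gaussian coupling," arXiv:2508.10782, 2025.

[14] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.

[15] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101, 2022.

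[16] C. Villani, *Optimal Transport: Old and New*. Berlin: Springer, 2009.
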